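# Near-Adaptive Coding on Fréchet Envelope Classes: A Short Analysis of the ETAC-Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boucheron, Gassiat and Ohannessian introduced the ETAC-code for memoryless sources on the positive integers. Their main theorem concerns classes with an ultimately non-increasing Fréchet envelope. It states that the minimax redundancy is at least of order $m_n$, a threshold determined by the envelope, and that the code has redundancy at most $(5/2+o(1))\,m_n\log n$.

We give a short proof of this theorem, with $2$ in place of $5/2$. A multinomial coefficient splits the excess codelength into one term per symbol, and by symmetry a single binomial count controls each term. The lower bound is an exact computation on a finite family of sources. No exponential concentration inequality, occupancy asymptotics or regret bound for Krichevsky–Trofimov mixtures is needed.

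**Keywords:** countable alphabets; redundancy; adaptive compression; exchangeability.

## I. Introduction

We consider the lossless compression of a message $X_{1:n}=X_1,\dots,X_n$ of independent, identically distributed positive integers. The source is denoted by $\mathbb P$ and the law of $X_{1:n}$ by $\mathbb P_n$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

### A. Universal and adaptive source coding

A uniquely decodable code with lengths $\ell$ defines a coding probability $Q_n\propto 2^{-\ell}$ on messages of length $n$. By the Kraft–McMillan inequality, $-\log Q_n\le \ell$. The redundancy of $Q_n$ is the divergence $D(\mathbb P_n,Q_n)=\mathbb E\log[\mathbb P_n(X_{1:n})/Q_n(X_{1:n})]$. For a class $\Lambda$ of sources, the *maximal* and *minimax* redundancies are
$$
R^+(Q_n,\Lambda_n)=\sup_{\mathbb P\in\Lambda}D(\mathbb P_n,Q_n),\qquad R^+(\Lambda_n)=\inf_{Q_n}R^+(Q_n,\Lambda_n).
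$$
A code is *near-adaptive* over a collection of classes if the ratio of these two quantities is $O_\Lambda(\log n)$ for each class $\Lambda$ in the collection.

### B. Contributions and organization of the paper

Boucheron, Garivier and Gassiat (2009) introduced envelope classes. Bontemps (2011) and Bontemps, Boucheron and Gassiat (2014) obtained adaptivity for families of light-tailed envelopes. Boucheron, Gassiat and Ohannessian (2015), cited below as BGO, designed the ETAC-code for heavy tails. Its near-adaptivity is their Theorem 4.

Poissonization has since given sharper estimates of minimax regret (Acharya et al., 2014) and minimax redundancy (Ben-Hamou, Boucheron and Gassiat, 2016). The latter paper also achieves adaptivity within a factor $\log\log n$, with a different code. For the ETAC-code itself, we know of no analysis other than that of BGO.

That analysis treats the two output streams of the encoder separately. It uses a Krichevsky–Trofimov regret bound, self-bounding functions, Bernstein's inequality with a mean–median comparison, and De Bruijn conjugates. Its lower bound passes through a Tauberian theorem and estimates for infinite urn schemes. We use none of these. Our upper bound rests on two observations:

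- A message has probability at most $\prod_t N_t/t$, where $N_t$ counts the occurrences of $x_t$ up to time $t$. The code gives an uncensored symbol a probability close to $N_t/t$.
- A censored symbol satisfies $N_t\le x_t$. Relative to $N_t/t$, its escape signal therefore costs no more, to first order, than its Elias codeword.

Several ingredients are borrowed. The prior on pairs of symbols is a finite, equal-weight version of the one in BGO (Section V). They also use exchangeability to bound the censoring probability (Lemma 10), and they compare the threshold with a binomial count and with the number of distinct symbols (Appendix B). The multinomial bound is classical in the method of types (Cover and Thomas, 1991).

Sections II and III define the classes and the code, and Section IV states the theorem. The lower and upper bounds are established in Sections V and VI. Appendix A states the three textbook facts on regular variation that we use, and Appendix B proves the lemmas.

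## II. Envelope Classes

**Definition 1** (envelope class). Let $f:\mathbb N_+\to(0,1]$ satisfy $1<\sum_j f(j)<\infty$. The class $\Lambda(f)$ consists of the stationary memoryless sources with $\mathbb P\{X_1=j\}\le f(j)$ for all $j$.

For integers $k\ge0$, put $\overline F(k)=\min\bigl(1,\sum_{j>k}f(j)\bigr)$. Every source in $\Lambda(f)$ satisfies
$$
\mathbb P\{X_1>k\}\le\overline F(k). \tag{1}
$$
We extend $\overline F$ to a continuous non-increasing function on $[0,\infty)$. The smoothed tail function of BGO is one such extension.

A positive measurable function $g$ is *regularly varying* with index $\rho$, written $g\in\mathrm{RV}(\rho)$, if $g(ax)/g(x)\to a^\rho$ as $x\to\infty$ for every $a>0$.

**Definition 2** (Fréchet envelope class). The class $\Lambda(f)$ is *Fréchet* with index $\gamma>0$ if $\overline F\in\mathrm{RV}(-1/\gamma)$.

This is equivalent to the definition by maximum domains of attraction, as recalled in BGO (Section II-B).

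## III. The ETAC-Code

### A. Construction of the code

We follow the formal definition in BGO (Section III-A). Let $x_{1,i}\ge\dots\ge x_{i,i}$ be the first $i$ symbols in non-increasing order. The *empirical thresholds* are $M_0=0$ and
$$
M_i=\min\bigl(\{i\}\cup\{1\le k\le i: x_{k,i}\le k\}\bigr). \tag{2}
$$
The symbol $x_t$ is *censored* if $x_t>M_{t-1}$. Write
$$
I_t=\mathbb I\{x_t>M_{t-1}\},\qquad N_t=\#\{s\le t:x_s=x_t\},\qquad d_t=t-1+\tfrac12(M_{t-1}+1).
$$

At time $t$, an arithmetic encoder works on the alphabet $\{0,\dots,M_{t-1}\}$. A positive symbol seen $a$ times in $x_{1:t-1}$ has probability $(a+\frac12)/d_t$, and the escape symbol $0$ has probability $\frac12/d_t$. The encoder receives $x_t$ if it is uncensored and $0$ otherwise. The probability used at time $t$ is thus
$$
q_t=\frac{N_t-1/2}{d_t}\quad\text{if }I_t=0,\qquad q_t=\frac{1/2}{d_t}\quad\text{if }I_t=1. \tag{3}
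$$

An escape closes the current arithmetic codeword, at a rounding cost of at most two bits. It is followed by the Elias codeword of $x_t-M_{t-1}+1$. The Elias (1975) codeword of $y$ has length $\ell_E(y)=\lambda(y)+2\lambda(\lambda(y))$, where $\lambda(y)=\lfloor\log y\rfloor+1$. In particular, $\ell_E$ is non-decreasing and $\ell_E(y)\sim\log y$.

A final escape, followed by the Elias codeword of $1$, ends the message. Since $2d_{n+1}\le 3n+1$ and $\ell_E(1)=3$, the coding probability satisfies
$$
-\log Q_n(x_{1:n})\le\sum_{t=1}^n\Bigl[\log\frac1{q_t}+I_t\bigl(\ell_E(x_t+1)+2\bigr)\Bigr]+\log(3n+1)+5. \tag{4}
$$
BGO leave the first symbol uncensored, whereas our convention $M_0=0$ charges it an Elias codeword. Omitting this charge or the rounding costs only shortens the code, so (4) covers those conventions too.

### B. The exact thresholds

The map $x\mapsto x/\overline F(x)$ is a continuous, strictly increasing bijection of $[0,\infty)$. Its inverse $t\mapsto m_t$ is the *exact threshold*. It increases to infinity and satisfies
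$$
t\,\overline F(m_t)=m_t. \tag{5}
$$
For a Fréchet class, set $\alpha=\gamma/(1+\gamma)$. We check in Appendix A that
$$
\sum_{t=1}^n\frac{m_t}{t}\sim\frac{m_n}{\alpha},\qquad \log m_n\sim\alpha\log n. \tag{6}
$$

## IV. Main Result

**Theorem 1** (Fréchet near-adaptivity). *Let $\Lambda$ be a Fréchet envelope class of index $\gamma>0$ whose envelope is ultimately non-increasing, and set $\kappa_\gamma=1-\exp(4^{-1/\gamma}-3^{-1/\gamma})>0$. The ETAC coding probability $Q_n$ satisfies*
$$
(\kappa_\gamma+o_\Lambda(1))\,m_n\le R^+(\Lambda_n)\le R^+(Q_n,\Lambda_n)\le(2+o_\Lambda(1))\,m_n\log n .
$$
*Consequently, $R^+(Q_n,\Lambda_n)\le(2/\kappa_\gamma+o_\Lambda(1))\log n\;R^+(\Lambda_n)$.*

*Proof.* The first inequality is Theorem 2 in Section V, and the second holds by definition.

For the third, put $u_t=\lceil m_t\rceil$ and $w_t=u_t+\sqrt{u_t}+2$. In Section VI we show that for each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every envelope class and every $n$,
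$$
\begin{aligned}
R^+(Q_n,\Lambda_n)\le{}&\bigl((2+\epsilon)\log u_n+C_\epsilon+3\bigr)\sum_{t=1}^n\frac{w_t}{t}\\
&+(2+\epsilon)\,n\sum_{i\ge0}\overline F(2^iu_n)+\log(3n+1)+5 .
\end{aligned}\tag{7}
$$
We have $w_t\sim u_t\sim m_t$, and $\sum_t m_t/t$ diverges. By (6), the first term is therefore equivalent to $(2+\epsilon)\,m_n\log n$.

Since $\overline F(2x)/\overline F(x)\to2^{-1/\gamma}<1$, comparison with a geometric series shows that the second term is $O(n\overline F(u_n))$. By (5), this is $O(m_n)$. The second line of (7) is thus $o(m_n\log n)$. As $\epsilon$ is arbitrary, the theorem follows. ∎

## V. Minimax Redundancy of Fréchet Envelope Classes

### A. Building a finite Bayes model

Fix $0<c<3^{-1/\gamma}-4^{-1/\gamma}$ and let $k=\lfloor m_n\rfloor$. For large $n$ and all $j\in(k,3k]$,
$$
f(j)\ge\frac{\overline F(3k)-\overline F(4k)}{k}\ge c\,\frac{\overline F(k)}{k}\ge\frac cn. \tag{8}
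$$
The three steps use, in order, the ultimate monotonicity of $f$, Definition 2, and (5).

Fix $j_0$ such that $Z=\sum_{j\le j_0}f(j)\ge1$, and take $n$ large enough that $k\ge j_0$. Split the integers of $(k,3k]$ into $k$ pairs, and let $\theta\in\{0,1\}^k$ select one symbol from each pair. Define $P_\theta$ by giving mass $c/n$ to each selected symbol and mass $(1-ck/n)f(j)/Z$ to each $j\le j_0$. This is a probability distribution because $ck\le m_n\le n$. By (8), it is dominated by $f$.

### B. Computing the Bayes redundancy

Let $\overline P=2^{-k}\sum_\theta P_\theta^n$. Suppose that $P^n_\theta(x_{1:n})>0$ and that $x_{1:n}$ visits $V$ of the pairs. Then $P^n_{\theta'}(x_{1:n})$ equals $P^n_\theta(x_{1:n})$ if $\theta'$ agrees with $\theta$ on these pairs, and it vanishes otherwise. Hence $\overline P(x_{1:n})=2^{-V}P^n_\theta(x_{1:n})$, and
$$
D(P^n_\theta,\overline P)=\mathbb E V=k\bigl(1-(1-c/n)^n\bigr)\ge(1-e^{-c})k.
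$$
For every coding probability $Q$, it follows that
$$
R^+(Q,\Lambda_n)\ge2^{-k}\sum_\theta D(P^n_\theta,Q)=2^{-k}\sum_\theta D(P^n_\theta,\overline P)+D(\overline P,Q)\ge(1-e^{-c})k.
$$
Since $k\sim m_n$ and $c$ may be arbitrarily close to $3^{-1/\gamma}-4^{-1/\gamma}$, we have proved the lower bound.

**Theorem 2** (minimax lower bound). *Under the assumptions of Theorem 1, $R^+(\Lambda_n)\ge(\kappa_\gamma+o_\Lambda(1))\,m_n$.*

## VI. Analysis of the ETAC-Code

In this section we prove (7), for an arbitrary envelope. Define
$$
r_t=\#\{s\le t:x_s\ge x_t\},\qquad S_t=\#\{s\le t:x_s>u_t\},\qquad W_t=\max(u_t,S_t)+2 .
$$
Thus $r_t$ is the rank of the current symbol, counted from the top. The quantity $W_t$ does not depend on the order of $x_1,\dots,x_t$.

### A. Excess codelength of a single message

We need only two properties of the thresholds.

**Lemma 3** (thresholds). *For every message and every $t\ge1$:*

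*(i) if $x_t$ is censored, then $N_t\le r_t\le M_{t-1}+1\le x_t$;*

*(ii) $M_{t-1}+1\le W_t$.*

Since $\ell_E(y)\sim\log y$, we may choose $C_\epsilon>0$ such that
$$
\log x+\ell_E(x+1)+3\le(2+\epsilon)\log x+C_\epsilon\qquad\text{for all }x\in\mathbb N_+. \tag{9}
$$
Comparing $q_t$ with $N_t/t$ then handles both output streams at once.

**Lemma 4** (pointwise bound). *For every stationary memoryless source and every message of positive probability,*
$$
\log\frac{\mathbb P_n(x_{1:n})}{Q_n(x_{1:n})}\le\sum_{t=1}^n\Bigl[\frac{M_{t-1}}t+\frac1{N_t}+I_t\bigl((2+\epsilon)\log x_t+C_\epsilon\bigr)\Bigr]+\log(3n+1)+5 .
$$

### B. Expected excess codelength

On average, $M_{t-1}/t$, $1/N_t$ and $I_t$ are all controlled by $W_t/t$.

**Lemma 5** (averages). *For every source in $\Lambda(f)$ and every $t\ge1$,*
$$
\mathbb E M_{t-1}\le w_t,\qquad\mathbb E\frac1{N_t}\le\frac{2w_t}t,\qquad\mathbb E I_t\le\frac{w_t}t .
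$$

It remains to account for the size of the censored symbols. Counting doublings above $u_n$ gives
$$
I_t\log X_t\le I_t\log u_n+\sum_{i\ge0}\mathbb I\{X_t>2^iu_n\}.
$$
By Lemma 5 and (1), the $t$-th summand in Lemma 4 therefore has expectation at most
$$
\bigl(3+C_\epsilon+(2+\epsilon)\log u_n\bigr)\frac{w_t}t+(2+\epsilon)\sum_{i\ge0}\overline F(2^iu_n).
$$
This bound is the same for all sources in the class. Summing over $t$ proves (7).

### C. Remarks

The following remarks are not needed for Theorem 1.

*Repeated censoring.* BGO (Section VI-A) bound the excess length of the arithmetic stream by $\frac12(M_n+1)\log n+2$, message by message. This can fail when a symbol is censored many times. For the point mass at some $L>n$, we have $M_i=i$ for all $i\le n$. The stream then takes at least $\sum_{i=1}^n\log(3i+1)\ge n\log n$ bits, which exceeds that bound for $n\ge4$. In our proof, the inequality $N_t\le x_t$ pays for such repetitions.

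*The order-statistic threshold.* The pseudocode in BGO uses $\tau_i=x_{M_i,i}$ where their formal definition and analysis use $M_i$. Theorem 1 also holds for this version. If $x_t>\tau_{t-1}$, then $r_t\le M_{t-1}$. If moreover $N_t\ge2$, then $x_t$ equals one of the $M_{t-1}-1$ largest earlier symbols, each of which is at least $M_{t-1}$ by (2). Censored symbols thus still satisfy $r_t\le W_t$ and $N_t\le x_t$, which is all that Lemmas 4 and 5 use about them. As for the denominators, $\tau_i\le M_i$ unless $x_1,\dots,x_i$ all exceed $i$, in which case $\tau_i\le x_1$. The extra expected cost is at most $\mathbb E\log(1+X_1)\sum_{i\ge1}\overline F(i)^{i-1}=O_\Lambda(1)$.

## Appendix A. Regular Variation

Let $g\in\mathrm{RV}(\rho)$, with $\rho>0$, be a continuous increasing bijection of $[0,\infty)$. Then, as $x\to\infty$,
$$
g^{-1}\in\mathrm{RV}(1/\rho),\qquad\log g(x)\sim\rho\log x,\qquad\int_1^x\frac{g(t)}t\,\mathrm dt\sim\frac{g(x)}\rho .
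$$
See Bingham, Goldie and Teugels (1989), Theorem 1.5.12, Proposition 1.3.6 and Proposition 1.5.8 (Karamata's theorem), respectively.

For a Fréchet class, $x/\overline F(x)$ belongs to $\mathrm{RV}(1/\alpha)$, so its inverse $m$ belongs to $\mathrm{RV}(\alpha)$. The function $m_t/t=\overline F(m_t)$ is non-increasing and at most $1$. Its sum over $1\le t\le n$ therefore differs from its integral over $[1,n]$ by at most $1$. The last two facts, applied to $m$, now give (6).

## Appendix B. Proofs of the Lemmas

### Proof of Lemma 3

(i) Write $M=M_{t-1}$. By (2), either $M=t-1$ or $x_{M,t-1}\le M$. In both cases, at most $M$ of the first $t-1$ symbols exceed $M$. If $x_t>M$, it follows that $r_t\le M+1\le x_t$. The inequality $N_t\le r_t$ always holds.

(ii) Let $k=\max(u_t,S_t+1)$, so that $k+1\le W_t$. It suffices to show that $M\le k$. This is clear if $k>t-1$. Otherwise, $k>S_t$ forces $x_{k,t-1}\le u_t\le k$, and (2) applies. ∎

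### Proof of Lemma 4

If each symbol $j$ occurs $n_j$ times in the message, then the message has $n!/\prod_j n_j!=\prod_t(t/N_t)$ distinct rearrangements. They are equally likely, so
$$
\mathbb P_n(x_{1:n})\le\prod_{t=1}^n\frac{N_t}t .
$$
In view of (4), we must bound, for each $t$,
$$
\log\frac{d_t}t+\log\frac{N_t}{d_tq_t}+I_t\bigl(\ell_E(x_t+1)+2\bigr).
$$
The first term is at most $\log\bigl(1+\frac{M_{t-1}}{2t}\bigr)\le M_{t-1}/t$. For the other two we use (3).

If $I_t=0$, their sum is $-\log\bigl(1-\frac1{2N_t}\bigr)$. This is at most $1/N_t$, because the convex function $-\log(1-z/2)$ agrees with $z$ at $z=0$ and $z=1$.

If $I_t=1$, their sum is $\log N_t+\ell_E(x_t+1)+3$. By Lemma 3(i) and (9), this is at most $(2+\epsilon)\log x_t+C_\epsilon$. ∎

### Proof of Lemma 5

The count $S_t$ is binomial. By (1) and (5), its mean, and hence its variance, is at most $t\overline F(u_t)\le m_t\le u_t$. Therefore
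$$
\mathbb EW_t\le u_t+\mathbb E|S_t-\mathbb ES_t|+2\le u_t+\sqrt{u_t}+2=w_t. \tag{10}
$$
With Lemma 3(ii), this gives the first bound.

Now condition on the sorted list $X_{1,t}\ge\dots\ge X_{t,t}$. This fixes $W_t$ and, by exchangeability, makes $X_t$ a uniformly chosen entry of the list.

A symbol that occurs $a$ times is chosen with probability $a/t$, and then $1/N_t=1/a$. The conditional mean of $1/N_t$ is thus the number of distinct symbols divided by $t$. This is at most $(u_t+S_t)/t\le2W_t/t$.

Choosing the $k$-th entry gives $r_t\ge k$, while censoring requires $r_t\le W_t$ by Lemma 3. The conditional probability of censoring is thus at most $W_t/t$.

Taking expectations and using (10) gives the other two bounds. ∎
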